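# Symmetric tournaments need far fewer voters than the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

Are the most symmetric patterns of pairwise majority also the hardest for a small committee to produce? In the worst case a tournament on $n$ alternatives needs $\Theta(n/\log n)$ voters. The lower bound comes from counting, and the search for explicit hard examples has centred on the Paley tournaments and other vertex-transitive ones. We show that, asymptotically, all of these fall well short of the worst case. For an absolute constant $c>0$, every tournament with a transitive abelian group of automorphisms, and so every Paley tournament, arises from $O(n^{1-c})$ voters. Every vertex-transitive tournament arises from $O(n\exp(-c(\log n)^{1/3}))$ voters. In both cases every majority can be carried by exactly one vote. Hence, for all large odd $k$, no smallest tournament beyond $k$ voters is vertex-transitive. The constant $c$ is very small, so the results do not bear on small committees. The method turns cancellations between matrices into profiles of equally weighted voters, and reduces general automorphism groups to abelian ones.

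**Keywords:** majority voting; majority dimension; Paley tournaments; vertex-transitive tournaments; matrix rigidity

## 1. Introduction

A *profile* on a set of $n$ alternatives is a list of linear orders, one for each voter. The *margin* of $x$ over $y$ is the number of voters who rank $x$ above $y$, minus the number who do the opposite. For odd $k$, a tournament $T$ is *$k$-inducible* if some $k$-voter profile gives each of its arcs a positive margin. It is $k$-inducible *with unit margin* if all these margins can be made equal to $1$. Adding an order and its reverse shows that both properties pass from $k$ to $k+2$.

Every tournament is inducible (McGarvey 1953). In the worst case the number of voters required is $\Theta(n/\log n)$ (Stearns 1959; Erdős and Moser 1964). So the least order $N(k)$ of an *obstruction*, a tournament that is not $k$-inducible, is $\Theta(k\log k)$. The counting argument behind this bound does not say what a small obstruction looks like.

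The usual candidates are the Paley tournaments $P_q$. For a prime power $q\equiv3\pmod 4$, the vertices of $P_q$ are the elements of $\mathbb F_q$, and $x\to y$ when $y-x$ is a nonzero square. For five voters they are effective. Chindelevitch and Harutyunyan (2026b) showed that $P_{23}$ is an obstruction, where counting had reached only order $38$. They also searched all smaller *vertex-transitive* tournaments, those whose automorphism group has a single orbit on the vertices. This raises the question of whether such families stay competitive with counting as $k$ grows.

We prove that they do not. For large $n$, vertex-transitivity by itself supplies a profile with far fewer than $n/\log n$ voters.

### 1.1 Why a short description does not give a small profile

A Paley tournament has a very short description, but that only means that counting gives no lower bound for it. Its natural decompositions save nothing: there are about $q/2$ translations carrying its arcs, and about $q$ terms in its Fourier expansion.

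Shorter algebraic decompositions rely on cancellation between large coefficients. This is a difficulty for voting, because each voter has one vote. Simulating a coefficient by repeating a voter can cost more than the decomposition saves. Much of our work goes into making the coefficients integers and then removing them.

### 1.2 Contributions

1. **Paley tournaments are inducible by $O(q^{1-c})$ voters, with unit margin** (Section 3.1). The same power saving holds for all circulant tournaments, all Cayley tournaments of abelian groups, and all tournaments with a primitive automorphism group.

2. **Every vertex-transitive tournament is inducible by $O(n\exp(-c(\log n)^{1/3}))$ voters, with unit margin** (Section 3.2). The saving exceeds every power of $\log n$. We do not obtain a power of $n$ in this generality.

3. **For large odd $k$, the smallest obstructions are not vertex-transitive** (Section 3.3). Each has an orbit of only $\exp(O((\log\log k)^3))$ vertices. The smallest Paley obstruction has at least $k^{1+c}$ vertices.

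### 1.3 Related work

Bachmeier et al. (2019) used Paley tournaments as explicit obstructions, and Chindelevitch and Harutyunyan (2026a, 2026b) brought their order for five voters down to $43$ and then $23$. We know of no earlier asymptotic upper bound for Paley or general vertex-transitive tournaments below the universal $O(n/\log n)$.

The closest work in method concerns matrix rigidity. Following Alman and Williams (2017), Dvir and Liu (2020) showed that the matrices $(\varphi(x-y))$ of abelian groups are, over $\mathbb C$, sums of a sparse matrix and a matrix of small rank. Their theorem covers Paley matrices, but its coefficients do not yield a profile.

We borrow from Dvir and Liu the passage from a Fourier matrix to the matrices it diagonalizes. Expanding Kronecker powers is a familiar device in that literature (see Alman 2021). Lemma A.2 adapts to prime powers the argument of Dvir and Edelman (2019), which rests on Croot, Lev and Pach (2017). Clearing denominators with two transforms of coprime orders is an idea of Cantor and Kaltofen (1991). The two-voter construction in Lemma 2.1 is due to Erdős and Moser (1964), and the hashing step there is standard.

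Section 2 reduces the problem to one about integer matrices. Section 3 proves the main results, and Section 4 lists open problems. Appendix A contains the algebra for abelian groups, and Appendix B a lemma on solvable groups.

## 2. Preliminaries

Logarithms are to base $2$, and all groups are finite. We write $H_x$ for the stabilizer of $x$ in a group $H$. An action is *free* if all stabilizers are trivial. If $H$ acts on sets $X$ and $Y$, a matrix $M$ on $X\times Y$ is *$H$-invariant* when $M(gx,gy)=M(x,y)$ for all $g\in H$.

A *rectangle* is the $0/1$ matrix of a product set $A\times B$, and its *size* is $|A|+|B|$. For an integer matrix $M$ on $X\times Y$, let $\sigma(M)$ be the least total size of an expression of $M$ as a sum of rectangles with signs $\pm1$. Repetitions are allowed and are counted. Put
$$\nu(M)=\frac{\sigma(M)}{|X||Y|}.$$
The *blow-up* $M[s,s']$ replaces each entry by a constant $s\times s'$ block. We use three elementary facts.

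**(R1)** The function $\sigma$ is subadditive and does not increase on passing to a submatrix. It is unchanged by transposing, or by permuting rows or columns. For a $0/1$ matrix it is at most twice the number of ones.

**(R2)** If $X\times Y$ is partitioned into product sets, then $\nu(M)$ is at most the average of $\nu$ over the parts, weighted by their numbers of entries.

**(R3)** We have $\nu(M[s,s'])\le\nu(M)/\min(s,s')$. For a $0/1$ matrix, taking one rectangle for each row of $M$, or for each column, also gives
$$\nu(M[s,s'])\le\frac1{\max(s,s')}+\frac1{\min(|X|,|Y|)}.$$

### 2.1 From rectangles to voters

**Lemma 2.1 (realization).** *A tournament on $n\ge2$ vertices with adjacency matrix $M$ is inducible with unit margin by $O(\sqrt{\sigma(M)}\,\log^3n)$ voters.*

*Proof.* Let $A_1,B_1,\dots,A_r,B_r,R$ partition the vertices, and fix an order on each part. With a bar denoting reversal, the two voters
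$$A_1B_1\cdots A_rB_rR\qquad\text{and}\qquad \bar R\,\bar A_r\bar B_r\cdots\bar A_1\bar B_1$$
give margin $2$ to every pair in $\bigcup_iA_i\times B_i$, and tie on all other unordered pairs. Exchanging $A_i$ with $B_i$ reverses the sign on that rectangle. So two voters realize any vertex-disjoint family of signed rectangles.

Label the vertices by distinct binary strings of length $\lceil\log n\rceil$, and let a first voter rank them lexicographically. It remains to add $2$ to the margin of each arc that this voter opposes.

Fix a position $j$. Let $M_j$ retain the entries $(x,y)$ of $M$ whose labels first differ at $j$, with $x$ having bit $1$ and $y$ having bit $0$. The supports of the $M_j$ partition the opposed arcs. Restrict an optimal expression of $M$ to these entries, splitting each rectangle according to the first $j-1$ bits. This expresses $M_j$ with total size at most $\sigma(M)$, and no vertex occurs both as a row and as a column.

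Put $\Delta=\lceil\sqrt{\sigma(M)}\rceil\le n$. At most $\Delta$ vertices lie in more than $\Delta$ rectangles. Delete these vertices from all rectangles. Restore the lost arcs of $M_j$ using one star for each deleted vertex, assigning each lost arc to one of its deleted endpoints. Every vertex now lies in at most $2\Delta$ rectangles.

Colour the rectangles independently and uniformly with $2\Delta$ colours. A given vertex lies in $L$ or more rectangles of a given colour with probability at most $1/L!$. Choose $L=O(\log n)$ with $L!>2n^2$, and fix a colouring for which this never happens.

Each vertex numbers its rectangles of each colour. For a colour and a pair $i,i'\le L$, shrink every rectangle of that colour to the rows that number it $i$ and the columns that number it $i'$. The resulting rectangles are vertex-disjoint. The $2\Delta L^2$ families obtained in this way have signed sum $M_j$. Two voters for each family, and for each $j$, complete the profile. $\blacksquare$

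### 2.2 Large coefficients cost only logarithms

A single entry equal to $b$ needs $b$ rectangles. The next lemma shows that many large entries can share this cost.

**Lemma 2.2 (removing weights).** *An integer matrix with $h\ge2$ rows, at most $h^2$ columns, and entries of absolute value at most $\sqrt h$ is a signed sum of $O(h\log^2h)$ rectangles.*

*Proof.* Adding zero rows, assume that $h$ is a power of two. Put $\lambda=\sqrt{2\ln(4h^3)}$. By Hoeffding's inequality, a sum of $s$ independent centred variables bounded by $b$ exceeds $\lambda b\sqrt s$ in absolute value with probability at most $1/(2h^3)$.

Suppose that the current matrix $Z$ has entries bounded by $b$, where $2\lambda\le b\le\sqrt h$. Choose a power of two $s$ with
$$\frac{b^2}{8\lambda^2}<s\le\frac{b^2}{4\lambda^2}.$$
Let $H$ be the $h\times h$ block-diagonal matrix whose blocks are Hadamard matrices of order $s$. Multiply its rows by independent random signs. Then $HH^{\mathsf T}=sI$, and for some choice of signs all entries of $Y=H^{\mathsf T}Z/s$ are bounded by $\lambda b/\sqrt s<3\lambda^2$.

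Round the entries of $Y$ to adjacent integers, independently and without bias, obtaining $Y'$. For some outcome, the integer matrix
$$Z-HY'=H(Y-Y')$$
has entries bounded by $\lambda\sqrt s\le b/2$. The matrix $HY'$ is a sum of $h$ products of a $\{0,\pm1\}$ column and an integer row with entries $O(\lambda^2)$. It is therefore a signed sum of $O(h\lambda^2)$ rectangles.

After $O(\log h)$ such steps the entries are below $2\lambda$. Then $O(\lambda)$ rectangles for each row finish the expression. $\blacksquare$

**Corollary 2.3 (two kinds of term).** *Let $M$ be a block matrix indexed by $u,v\in P$, with blocks of order $h\ge\max(2,|P|)$ and entries bounded by $\sqrt h$. Below, $a,b$ are integer vectors and $Z,Z_v$ are integer matrices.*

*(a) If the blocks are $a(u)b(v)Z$, then $\sigma(M)=O\big((|\operatorname{supp}a|+|\operatorname{supp}b|)\,h^2\log^4h\big)$.*

*(b) If the blocks are $a(u)Z_v$, or are $a(v)Z_u$, then $\sigma(M)=O(|P|\,h^2\log^4h)$.*

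*Proof.* Expand $a$ and $b$ in binary as sums of $O(\log h)$ vectors $\pm2^i\mathbf 1_A$, and move the powers of two into the matrices. For (a), apply Lemma 2.2 to each resulting multiple of $Z$. Each of its rectangles gives one of size at most $h(|\operatorname{supp}a|+|\operatorname{supp}b|)$ in $M$. For (b), transpose if necessary and apply the lemma to multiples of the $h\times|P|h$ matrix formed by the $Z_v$ side by side. Each resulting rectangle has size at most $2|P|h$. $\blacksquare$

### 2.3 The construction in four steps

1. **Find abelian symmetry.** Cut the adjacency matrix into parts that are large blow-ups or have large abelian orbits, leaving few entries over.
2. **Use a small part of it.** An algebraic identity on this part gives a saving, at the price of large integer coefficients.
3. **Absorb the coefficients.** The unused part supplies the large blocks required by Corollary 2.3.
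4. **Build the profile.** Apply Lemma 2.1.

## 3. Results

Steps 2 and 3 give the following statement, which is proved in Appendix A.

**Proposition 3.1.** *There is an absolute constant $c_0\in(0,1]$ such that, for every abelian group $A$ and every $\varphi:A\to\{0,1\}$, the matrix $M=(\varphi(x+y))_{x,y\in A}$ has $\nu(M)=O(|A|^{-c_0})$.*

It applies to other abelian actions through a simple observation.

**Lemma 3.2 (orbit blocks).** *Let $M$ be invariant under an abelian group $B$, and fix a row $x$ and a column $y$. Then $M(gx,g'y)$ depends only on the class of $g^{-1}g'$ in $A=B/B_xB_y$. Up to permuting rows and columns, the block on $Bx\times By$ is therefore a blow-up of a matrix $(\varphi(u+v))_{u,v\in A}$.*

*Proof.* We have $M(gx,g'y)=M(x,g^{-1}g'y)$. Multiplying $g^{-1}g'$ by an element of $B_y$ leaves the column unchanged. Multiplying it by an element of $B_x$ leaves the entry unchanged, by invariance. $\blacksquare$

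### 3.1 Paley tournaments admit a power saving

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $T$ be a tournament on $n\ge2$ vertices with an abelian group of automorphisms whose orbits all have size at least $m$. Then $T$ is inducible with unit margin by $O(nm^{-c}\log^3n)$ voters. If the group is transitive, $O(n^{1-c})$ voters suffice.*

*Proof.* Consider the block between two orbits, and let $A$ be as in Lemma 3.2. If $|A|\ge\sqrt m$, the block has $\nu=O(m^{-c_0/2})$ by Proposition 3.1 and (R3). Otherwise both blow-up factors are at least $\sqrt m$, and $\nu\le2/\sqrt m$.

By (R2), the adjacency matrix has $\sigma=O(n^2m^{-c_0/2})$. Lemma 2.1 now gives both statements for any $c<c_0/4$. $\blacksquare$

The translations of $\mathbb F_q$ act transitively on $P_q$, so $O(q^{1-c})$ voters produce it. The theorem covers every Cayley tournament of an abelian group in the same way.

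An automorphism of order two would reverse an arc. Hence $\mathrm{Aut}(T)$ has odd order, and is solvable by the theorem of Feit and Thompson (1963). If it is primitive, then a minimal normal subgroup is abelian and transitive, so the power saving applies in this case too.

### 3.2 No large vertex-transitive tournament is close to the worst case

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $T$ be a tournament on $n\ge2$ vertices such that every orbit of $\mathrm{Aut}(T)$ has size at least $m$. Then $T$ is inducible with unit margin by*
$$O\big(n\exp(-c(\log m)^{1/3})\log^3n\big)$$
*voters. If $T$ is vertex-transitive, $O(n\exp(-c(\log n)^{1/3}))$ voters suffice.*

The proof rests on a dichotomy. Either the group supplies large abelian orbits, or a constant fraction of the matrix consists of proper blow-ups of smaller invariant matrices. In the second case we pass to those matrices and repeat.

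Throughout this section, $\ell$ is a positive integer and $f=2^\ell$. We first show that large abelian orbits on the rows alone are enough.

**Lemma 3.5 (one-sided symmetry).** *Let $M$ be a $0/1$ matrix on $X\times Y$, invariant under an abelian group $B$ whose orbits on $X$ all have size at least $f$. If $|Y|\ge f^{\ell+1}$, then $\nu(M)=O(f^{-c_0/2})$.*

*Proof.* By (R2), assume that $X=Bx$, and identify it with the group $B/B_x$. Column orbits $By$ with $|B/B_xB_y|\ge\sqrt f$ are handled by Lemma 3.2 and Proposition 3.1. Each remaining column, viewed as a function on $X$, is invariant under a subgroup of index less than $\sqrt f$.

Choose a subgroup $X_0\le X$ of order at least $f$ with at most $\ell$ generators. This is possible because each new generator at least doubles the order. Each remaining column is invariant under a subgroup $S\le X_0$ of index less than $\sqrt f$, so $|S|\ge\sqrt f$.

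By Hermite normal form, $\mathbb Z^\ell$ has at most $i^{2\ell}$ subgroups of index $i$. There are thus at most $f^{\ell+1/2}$ possibilities for $S$. Group the remaining columns according to $S$, and within each group use one rectangle for each coset of $S$ in $X$. The total size is at most
$$|X|\big(f^{\ell+1/2}+|Y|/\sqrt f\big)\le2|X||Y|/\sqrt f.\qquad\blacksquare$$

The next lemma is proved in Appendix B.

**Lemma 3.6 (large abelian orbits).** *Let a solvable group $H$ act transitively on $X$, with $\log|X|\ge25\ell^3$. Suppose that every abelian normal subgroup acts freely. Then $X$ can be partitioned into sets, each invariant under an abelian subgroup of $H$ whose orbits on that set all have size at least $f$.*

Put $\theta=(1+2^{-1/2})/2<1$ and $\varepsilon=Cf^{-c_0/2}$. The absolute constant $C$ is chosen so that $\varepsilon$ is at least $2/f$ and at least the bound in Lemma 3.5.

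**Proposition 3.7.** *Let $t\ge0$ be an integer. Let $M$ be a $0/1$ matrix on $X\times Y$, invariant under a solvable group $H$ whose orbits on $X$ and on $Y$ all have size at least $2^{25\ell^3+7\ell^2t}$. Then for all positive integers $s,s'$,*
$$\nu(M[s,s'])\le\frac{\theta^t}{\sqrt{ss'}}+(t+1)\varepsilon.$$

*Proof.* We use induction on $t$. The case $t=0$ follows from (R3).

For $t\ge1$, (R2) lets us assume that $H$ is transitive on $X$ and on $Y$. Replacing $H$ by a quotient, we also assume that it acts faithfully on the disjoint union $X\sqcup Y$.

If every abelian normal subgroup acts freely on $X$, then Lemmas 3.5 and 3.6 give $\nu(M)\le\varepsilon$, and (R3) finishes the proof. So let $Z$ be an abelian normal subgroup with $Z_x\ne1$ for some $x\in X$. Its orbits on $X$ have a common size, as do its orbits on $Y$. If either size is at least $f$, Lemma 3.5 applied to $M$ or its transpose again finishes the proof. Assume that both sizes are less than $f$.

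*Removing exceptional entries.* For $v\in X\sqcup Y$, let $U_v$ be the group of characters of $Z$ that are trivial on $Z_v$. Then $|U_v|=|Z:Z_v|<f$, and $U_v$ is constant on each $Z$-orbit.

Call a character *popular* if it lies in $U_x$ for at least a fraction $f^{-2}$ of the $x\in X$. There are at most $f^3$ popular characters, and $H$ permutes them. Call $(x,y)$ *exceptional* if $U_x\cap U_y$ contains an unpopular character. For each $y$, the fraction of such $x$ is at most $|U_y|f^{-2}<1/f$.

Set all exceptional entries to zero. The resulting matrix $M_0$ is still $H$-invariant, and (R1) gives
$$\nu(M[s,s'])\le\nu(M_0[s,s'])+2/f.$$

*Splitting by type.* The *type* of $v$ is the subgroup of $U_v$ generated by its popular characters. It is generated by at most $\ell$ of them, so there are at most $f^{3\ell}$ types.

Fix a row type $\tau$ and a column type $\tau'$, with corresponding sets $X_\tau$ and $Y_{\tau'}$. Let $W\le Z$ be the common kernel of the characters in $\tau\cap\tau'$. If $(x,y)\in X_\tau\times Y_{\tau'}$ is not exceptional, then $U_x\cap U_y=\tau\cap\tau'$, and hence $W=Z_xZ_y$. By Lemma 3.2, $M$ is constant on $Wx\times Wy$. If $(x,y)$ is exceptional, so is every pair in $Wx\times Wy$.

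It follows that the block of $M_0$ on $X_\tau\times Y_{\tau'}$ is a blow-up $M'[a,a']$. Here $M'$ is a $0/1$ matrix indexed by $W$-orbits, and the sizes of those orbits are
$$a=\frac{|U_x|}{|\tau\cap\tau'|},\qquad a'=\frac{|U_y|}{|\tau\cap\tau'|}.$$

The stabilizer $H'$ of both types has index at most $f^{6\ell}$ in $H$. It normalizes $W$ and leaves $M'$ invariant. Its orbits on the rows of $M'$ have size at least $|X|/f^{6\ell+1}\ge|X|2^{-7\ell^2}$, and similarly for columns. The induction hypothesis therefore gives
$$\nu(M'[sa,s'a'])\le\frac{\theta^{t-1}}{\sqrt{ss'aa'}}+t\varepsilon.\tag{1}$$

*Averaging.* In a block with $aa'=1$, every pair has $Z_x=Z_y$. At most half of all pairs have this property, as we now check. The group $H$ permutes the subgroups $Z_x$ transitively, so each occurs for equally many $x$. If there are at least two, the claim follows by fixing $y$.

If there is only one, it is a nontrivial normal subgroup of $H$ fixing every point of $X$. Were it equal to some $Z_y$, it would also fix every point of $Y$, contrary to faithfulness.

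The weighted average of $(aa')^{-1/2}$ is thus at most $\theta$. Averaging (1) and adding $2/f\le\varepsilon$ completes the induction. $\blacksquare$

*Proof of Theorem 3.4.* Let $M$ be the adjacency matrix, and put $\ell=\lfloor((\log m)/32)^{1/3}\rfloor$. If $\ell\ge1$, apply Proposition 3.7 to the solvable group $\mathrm{Aut}(T)$, with $t=\ell$ and $s=s'=1$. This gives
$$\nu(M)\le\theta^\ell+C(\ell+1)2^{-c_0\ell/2}=O\big(\exp(-c_1(\log m)^{1/3})\big)$$
for an absolute $c_1>0$. The final estimate is trivial when $\ell=0$. Lemma 2.1 gives both statements for any $c<c_1/2$. $\blacksquare$

### 3.3 For large committees, the smallest obstructions are not vertex-transitive

**Corollary 3.8.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large odd $k$.*

*(a) Every Paley tournament on at most $k^{1+c}$ vertices is $k$-inducible with unit margin.*

*(b) So is every vertex-transitive tournament on at most $k\exp(c(\log k)^{1/3})$ vertices.*

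*(c) If $T$ has $N(k)$ vertices and is not $k$-inducible, then $\mathrm{Aut}(T)$ has an orbit of size at most $\exp(C(\log\log k)^3)$. In particular, $T$ is not vertex-transitive.*

*Proof.* Parts (a) and (b) follow from Theorems 3.3 and 3.4, with a smaller constant $c$, by padding with opposite voters.

For (c), let $m$ be the least orbit size. Since $N(k)=O(k\log k)$, Theorem 3.4 gives
$$k=O\big(k\log^4k\cdot\exp(-c'(\log m)^{1/3})\big)$$
for an absolute $c'>0$. Hence $\log m=O((\log\log k)^3)$. As $N(k)=\Omega(k\log k)$, this orbit is not the whole vertex set. $\blacksquare$

In voting terms, a large committee first fails on an agenda of order $k\log k$ alternatives. On agendas longer than that by any fixed power of $\log k$, it can still produce every pattern in which all alternatives play the same role.

## 4. Discussion and open problems

### 4.1 What remains for Paley tournaments

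For prime $q$, a linear order agrees with at most $\frac12\binom q2+O(q^{3/2}\log q)$ arcs of $P_q$ (Alon and Spencer 2016, Section 9.1). Summing margins over the arcs shows that $P_q$ needs $\Omega(\sqrt q/\log q)$ voters. The true number thus lies between $q^{1/2-o(1)}$ and $O(q^{1-c})$.

We have made no attempt to optimize $c$. The saving appears only at very large orders, so it is consistent with the success of Paley tournaments as obstructions for five voters.

### 4.2 Open problems

**Open problem 1 (the Paley exponent).** Does $P_q$ need $q^{1/2+\delta}$ voters for some fixed $\delta>0$ and all large $q$?

**Open problem 2 (a power saving for all groups).** Is every vertex-transitive tournament inducible by $O(n^{1-c})$ voters for some absolute $c>0$? Our argument does not show this even for Cayley tournaments of general $p$-groups.

**Open problem 3 (balance without symmetry).** Chindelevitch and Harutyunyan (2026b) found that all doubly regular tournaments on $23$ vertices are obstructions for five voters, most of them having no symmetry. Are there doubly regular tournaments that need $\Omega(n/\log n)$ voters? By Theorem 3.4, their automorphism groups would have to have a very small orbit.

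## Appendix A. Matrices of abelian groups

For an abelian group $G$, a *$G$-matrix* is a block matrix $(\varphi(u+v))_{u,v\in G}$ whose blocks are square integer matrices. We first decompose a multiple of such a matrix, and then remove the multiplier.

### A.1 A decomposition with a multiplier

Call $G_0$ *admissible* if $G_0=\prod_{i=1}^{12}(B_i\times B_i)$, where each $B_i$ is a power of a cyclic group and $|B_i|\ge256$.

**Lemma A.1.** *For every admissible $G_0$ there is a constant $K$ with the following property. Let $G=G_0^d$ with $d\ge1$. Let $M$ be a $G$-matrix with blocks of order $h\ge K^d$ and entries bounded by $h^{1/4}$. Then*
$$\sigma(|G|\,M)\le K\,32^{-d}(|G|h)^2\log^4h.$$

*Proof.* All calculations take place in $R=\mathbb Z[\omega]$, where $\omega$ is a primitive $|G_0|$-th root of unity.

*One factor.* Let $B=\mathbb Z_q^j$ be one of the $B_i$, and let $\zeta\in R$ be a primitive $q$-th root of unity. A character table of $B\times B$ is
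$$F_B(u,\xi)=\zeta^{u_1\cdot\xi_2-u_2\cdot\xi_1}.$$
For $s,t\in B$, define
$$a_{st}(u)=\mathbf 1[u_1=s]\,\zeta^{-u_2\cdot t},\qquad b_{st}(\xi)=\mathbf 1[\xi_1=s]\,\zeta^{\xi_2\cdot t}.$$
Then $\sum_{s,t}a_{st}b_{st}^{\mathsf T}=|B|I$ and $\sum_{s,t}a_{st}b_{ts}^{\mathsf T}=F_B$. Subtracting gives
$$F_B=|B|I-\sum_{\{s,t\}}(a_{st}-a_{ts})(b_{st}-b_{ts})^{\mathsf T}.$$
The sum is over unordered pairs of distinct elements, so it has fewer than $|B|^2/2$ terms.

*Twelve factors.* Take the Kronecker product of these twelve identities. The term with no identity factor is a product $U_0W_0$ of inner dimension at most $2^{-12}|G_0|$. The sum $S_0$ of the other terms vanishes unless $u$ and $\xi$ agree in some factor $B_i\times B_i$. Its fraction of nonzero entries is therefore at most $12\cdot2^{-16}\le2^{-12}$.

*The $d$-th power.* A character table of $G$ is $F=(U_0W_0+S_0)^{\otimes d}$. Expand it into $2^d$ terms. A term with at least $d/2$ factors $U_0W_0$ is a product of inner dimension at most $2^{-6d}|G|$. Every other term has at most $2^{-6d}|G|^2$ nonzero entries. Hence
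$$F=UW+S$$
over $R$, where $U$ has at most $32^{-d}|G|$ columns and $S$ has at most $32^{-d}|G|^2$ nonzero entries.

*Fourier inversion.* Let $\Lambda$ be block diagonal, with blocks $\hat\varphi(\xi)=\sum_wF(-w,\xi)\varphi(w)$. With scalar matrices acting on the block indices,
$$|G|M=F\Lambda F^{\mathsf T}=U(W\Lambda F^{\mathsf T})+(S\Lambda W^{\mathsf T})U^{\mathsf T}+S\Lambda S^{\mathsf T}.$$
The first two summands consist of at most $2\cdot32^{-d}|G|$ terms shaped as in Corollary 2.3(b). The last has one term shaped as in Corollary 2.3(a) for each column of $S$, with both vectors equal to that column.

These terms have entries in $R$. Expand their scalar vectors in the integral basis $1,\omega,\omega^2,\dots$, and take the coefficient of $1$ on both sides. Each term becomes a bounded number of integer terms of the same shape, and no support of a scalar vector grows.

Every coefficient multiplying a value of $\varphi$ was formed by summing $2^{O(d)}$ products of $O(d)$ elements from a fixed finite subset of $R$. The integer terms therefore have entries at most $K_1^dh^{1/4}$, where $K_1$ depends only on $G_0$. For $K$ large enough this is at most $\sqrt h$, and $|G|\le h$. Corollary 2.3 gives the result. $\blacksquare$

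### A.2 A decomposition modulo a prime power

**Lemma A.2.** *For every prime $p$ there are constants $\delta,\gamma\in(0,1)$ and $K$ with the following property. Let $M=(\varphi(u+v))$ be a $0/1$ $\mathbb Z_p^d$-matrix with blocks of order $h\ge K^d$, and let $e$ be an integer with $1\le e\le\delta d$. Then $M=M_1+p^eM_2$, where*
$$\sigma(M_1)\le K\gamma^d(p^dh)^2\log^4h.$$
*Every block of $M_2$ is an integer combination of the matrices $\varphi(w)$, and the entries of $M_2$ are bounded by $K^d$.*

*Proof.* Regard functions on $\mathbb Z_p^d$ as periodic functions on $\mathbb Z^d$. Let $\nabla_i$ be the forward difference in coordinate $i$, and put $\lambda_\alpha(\psi)=(\nabla^\alpha\psi)(0)$. For $u,v\in P=\{0,\dots,p-1\}^d$, Newton's formula gives
$$\psi(u+v)=\sum_{\beta,\beta'\in P}\binom u\beta\binom v{\beta'}\lambda_{\beta+\beta'}(\psi),\tag{2}$$
where $\binom u\beta=\prod_i\binom{u_i}{\beta_i}$. Write $|\alpha|=\sum_i\alpha_i$.

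On periodic functions, all coefficients of $\nabla_i^p$ are divisible by $p$. So $\lambda_\alpha$ has all coefficients divisible by $p^e$ whenever at least $e$ coordinates of $\alpha$ are at least $p$.

Let $\Gamma$ consist of those $\alpha\in\{0,\dots,2p-2\}^d$ that have fewer than $e$ such coordinates and satisfy $|\alpha|>(1-\delta)(p-1)d$. For $\alpha\in\Gamma$, the total excess of the coordinates above $p-1$ is at most $\delta(p-1)d$. Their total deficit is then at most $2\delta(p-1)d$. Thus at most $2\delta pd$ coordinates differ from $p-1$. Choose $\delta$ so small that this implies $|\Gamma|\le p^{d/2}$.

For $w\in\mathbb Z_p^d$, put
$$z_w=(\lambda_\alpha(\mathbf 1_w))_{\alpha\in\Gamma}\in(\mathbb Z/p^e\mathbb Z)^\Gamma.$$
These vectors generate a $p$-group that needs at most $|\Gamma|$ generators. By Burnside's basis theorem, some at most $|\Gamma|$ of the $z_w$ already generate it. Let $Q$ be their set of indices, and write $z_w=\sum_{w'\in Q}c_{ww'}z_{w'}$ with $0\le c_{ww'}<p^e$.

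Define $\varphi_0(w')=\sum_wc_{ww'}\varphi(w)$ for $w'\in Q$, and $\varphi_0=0$ elsewhere. Put $\psi=\varphi-\varphi_0$. For each $\alpha\in\Gamma$, the matrix $\lambda_\alpha(\psi)$ is now $p^e$ times an integer combination of the $\varphi(w)$.

Consequently, the terms of (2) with $|\beta+\beta'|>(1-\delta)(p-1)d$ sum to a matrix $p^eM_2$ of the required form. In each remaining term, one of $|\beta|,|\beta'|$ is at most $(1-\delta)(p-1)d/2$. By Hoeffding's inequality, at most $\exp(-\delta^2d/2)p^d$ elements of $P$ are this small. Grouping by the small index gives at most twice that number of terms as in Corollary 2.3(b).

Finally, $(\varphi_0(u+v))$ has at most $p^{3d/2}$ nonzero blocks. Each is a term as in Corollary 2.3(a), with supports of size one. All entries in these expressions are $2^{O(d)}$, with a constant depending only on $p$. For large $K$, Corollary 2.3 proves the lemma with $\gamma=\max(\exp(-\delta^2/2),p^{-1/2})$. $\blacksquare$

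### A.3 Proof of Proposition 3.1

Put $n=|A|$, which we may assume is large. Fix coprime integers $q<q'$, each a product of twelve distinct primes greater than $256$. By the Chinese remainder theorem, $\mathbb Z_q^2$ and $\mathbb Z_{q'}^2$ are admissible. Put $d=\lfloor\eta\log n\rfloor$, where $\eta>0$ is a sufficiently small absolute constant.

Write $A$ as a product of nontrivial cyclic groups. Either the factors of order at least $q'$, or the remaining factors, have product of order at least $\sqrt n$.

**Long cyclic factors.** In each factor $\mathbb Z_r$ with $r\ge q'$, take the elements $(q')^j$ for $0\le j<\lfloor\log_{q'}r\rfloor$. There are at least $\frac14\log_{q'}n$ such elements in all. Choose $2d$ of them, $g_1,\dots,g_{2d}$. Their combinations with coefficients in $\{0,\dots,q'-1\}$ are distinct.

Let $P$ be the set of combinations with coefficients in $\{0,\dots,(q-1)/2\}$. Then $q^{2d}\le4^d|P|$. A random choice shows that $h=\lceil(n/|P|)\ln n\rceil$ translates $x_i+P$ cover $A$. For $w\in\{0,\dots,q-1\}^{2d}$, define an $h\times h$ matrix by
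$$\psi(w)_{ij}=\varphi\Big(x_i+x_j+\sum_rw_rg_r\Big).$$
The coefficient vectors of two elements of $P$ add without reduction modulo $q$. Hence $M$ is a submatrix of the $\mathbb Z_q^{2d}$-matrix $(\psi(u+v))$, whose order is $O(4^dn\log n)$.

Let $t$ be a multiple of $q^{2d}$ with $|t|\le(qq')^{2d}$. For small $\eta$, Lemma A.1 applies to $(t/q^{2d})\psi$ and gives
$$\sigma(tM)=O(32^{-d}\,16^d\,n^2\log^6n)=O(2^{-d}n^2\log^6n).$$
The same argument with $q'$ gives this bound for every multiple $t'$ of $(q')^{2d}$ with $|t'|\le(qq')^{2d}$. By Bézout's identity we can choose $t+t'=1$. Subadditivity now gives a power saving for $M$.

**Short cyclic factors.** In the other case there are at least $\frac12\log_{q'}n$ factors of order less than $q'$. So $A$ contains $\mathbb Z_p^{D}$ for some prime $p<q'$ and some $D=\Omega(\log n)$.

The group $G_0=\mathbb Z_p^{192}$ is admissible, with every $B_i=\mathbb Z_p^8$. Take $\delta$ from Lemma A.2, and put $d'=\lfloor\delta d/192\rfloor$, $e=192d'$ and $G=G_0^{d'}$. Then $|G|=p^e$. For small $\eta$, the group $A$ contains $\mathbb Z_p^d\times G$.

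Choose coset representatives for this subgroup. This displays $M$ as a $\mathbb Z_p^d$-matrix whose blocks, of order $n/p^d$, are themselves $G$-matrices. Lemma A.2 gives $M=M_1+p^eM_2$ with
$$\sigma(M_1)=O(\gamma^dn^2\log^4n).$$
The blocks of $M_2$ are integer combinations of those $G$-matrices. After reordering indices, $M_2$ is therefore a $G$-matrix with blocks of order $n/p^e$ and entries $2^{O(d)}$. For small $\eta$, Lemma A.1 gives
$$\sigma(p^eM_2)=O(32^{-d'}n^2\log^4n).$$
Both bounds save a power of $n$. Only finitely many primes $p$ can occur, so all constants are absolute. $\blacksquare$

## Appendix B. Large abelian orbits in solvable groups

The *Fitting subgroup* $\mathbf F(C)$ of a group $C$ is its largest nilpotent normal subgroup. We use the fact that every finite solvable group satisfies
$$|C|\le|\mathbf F(C)|^4.\tag{3}$$
This is a standard consequence of the bound of Pálfy (1982) and Wolf (1982) on completely reducible solvable linear groups, together with Gaschütz's theorem. See Manz and Wolf (1993, Sections 1 and 3); the exponent $13/4$ suffices.

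*Proof of Lemma 3.6.* Let $A$ be maximal among the abelian normal subgroups of $H$. It acts freely, so we are done if $|A|\ge f$. Assume that $|A|<f$.

The centralizer $C$ of $A$ is normal in $H$ and has index at most $|\mathrm{Aut}(A)|\le f^\ell$. By maximality, $A$ contains every abelian subgroup of $C$ that is normal in $H$. Put $E=\mathbf F(C)$. Then $E$ is normal in $H$, and its centre is exactly $A$.

The nilpotency class of $E$ is at most two. Indeed, if it were $j\ge3$, the $(j-1)$-st term of the lower central series would be abelian, normal in $H$, and not central in $E$. So all commutators of $E$ lie in $A$. Also, by (3) and $|H|\ge|X|$,
$$\log|E|\ge(25\ell^3-\ell^2)/4\ge6\ell^3.$$

We show that the orbits of $E$ form the required partition. Fix $x\in X$. Since $E_x\cap A=1$, the group $E_x$ is abelian. Thus $D=E_xA$ is an abelian normal subgroup of $E$. Put $r=|E:D|$.

For $g\in E_x$, the commutator map $y\mapsto[g,y]$ defines a homomorphism $E/D\to A$. Distinct elements of $E_x$ give distinct homomorphisms, because $E_x$ meets the centre trivially. As $E/D$ has at most $\log r$ generators, $|E_x|\le f^{\log r}=r^\ell$. Therefore $|E|\le fr^{\ell+1}$, and
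$$\log r\ge\frac{6\ell^3-\ell}{\ell+1}>\ell^2+\ell.$$
That is, $r>f^{\ell+1}$.

Now choose commuting elements of $E$ one at a time. Suppose that $g_1,\dots,g_j$ have been chosen, and that the image of $\langle g_1,\dots,g_j\rangle$ in $E/D$ has order at least $2^j$ but less than $f$. Then $j<\ell$. Every conjugacy class of $E$ lies in a coset of $A$, so the common centralizer of these elements has index at most $f^j$. Its image in $E/D$ has order at least $r/f^\ell>f$. It therefore contains an element $g_{j+1}$ that at least doubles the image generated so far.

The process ends with an abelian subgroup $B\le E$ satisfying $|B:B\cap D|\ge f$. Since $D$ is normal in $E$, it contains the stabilizer in $E$ of every point of $Ex$. Every $B$-orbit on $Ex$ therefore has size at least $f$. $\blacksquare$
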